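# A Direct Sum Theorem for Team Inference, and the Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm{team}_A(S)$ be the least number of machines with oracle $A$ that together $BC$-identify the set $S$ of recursive functions. We define a product $\otimes$, independent of the oracle, such that
$$\mathrm{team}_A(S\otimes T)=\mathrm{team}_A(S)+\mathrm{team}_A(T)-1$$
for all nonempty $S,T$ and every $A$. It follows that $BC$-teams of any fixed size order the oracles exactly as single $BC$-machines do. In particular, a finite team with a common oracle can $BC$-identify all recursive functions only if one machine with that oracle can. We also characterize the trivial oracles for $BC$-inference with a bounded number of errors, and for $PEX$. Together with known results, this proves all five conjectures of *Extremes in the Degrees of Inferability*.

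## 1 Introduction

A learner that cannot infer a set of recursive functions may be given an oracle. It may also be given colleagues, with the understanding that only one member of the team has to succeed. This paper is about how the two kinds of help interact.

Fortnow, Gasarch, Jain, Kinber, Kummer, Kurtz, Pleszkoch, Slaman, Solovay and Stephan [FGJ+94] asked which oracles are *trivial* (they add no power) and which are *omniscient* (they make all recursive functions learnable). Wherever they found the answer, it was the same for teams as for single machines. They showed this case by case, mostly by reworking the argument for one machine. For $BC$-omniscience no such argument was available, since the omniscient oracles had not been characterized. They conjectured that teams make no difference there either. Kummer and Stephan [KS96] proved this for r.e. oracles.

We show that for $BC$ the agreement between teams and single machines holds throughout the degree structure. The reason is a direct sum theorem: under a suitable product, the numbers of *extra* machines needed for two learning problems add up, relative to every oracle. Thus any lower bound against one machine yields lower bounds against teams of every size. One does not have to know why the original lower bound holds. To our knowledge the theorem is new even without an oracle.

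We then settle the triviality problems left open in [FGJ+94]. For $BC$ with a bounded number of errors, the trivial oracles are the ones conjectured there. For $PEX$, a degree-theoretic characterization was thought unlikely, and we give one. We do not give a degree-theoretic characterization of the $BC$-omniscient oracles.

## 2 Definitions and Notation

### 2.1 Standard Definitions

**Notation 2.1** Unexplained notation follows [Soa87]. The function $\varphi_{e,s}$ is $\varphi_e$ cut off after $s$ steps, $\Phi_e$ is the running time of program $e$, and $W_{e,s}=\{0,\dots,s\}\cap dom(\varphi_{e,s})$. The halting problem is $K$. The set $FIN=\{e: W_e\text{ is finite}\}$ is $\Sigma_2$-complete, and $TOT=\{e:\varphi_e\text{ is total}\}$ is $\Pi_2$-complete. A set $A$ is *high* if $\emptyset''\le_{\rm T}A'$.

**Notation 2.2** Sets are identified with infinite binary sequences. For a function or string $f$, we write $f[s]$ for $(f(0),\dots,f(s-1))$. The prefix relation is $\preceq$.

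**Definition 2.3** A set $G$ is *$i$-generic* if for every $\Sigma_i$ set $W$ of binary strings, some prefix of $G$ either belongs to $W$ or has no extension in $W$. As in [FGJ+94], $\mathcal G(A)$ means that $A$ is recursive or is Turing equivalent to a 1-generic set $G\le_{\rm T}K$.

### 2.2 Definitions from Inductive Inference

**Definition 2.4** $REC$ is the set of total recursive functions. An *$A$-learner* is a total $A$-recursive map $M:\mathbb N^*\to\mathbb N$. Its outputs, called *guesses*, are programs that do not use the oracle.

We say that $M$ *$BC^n$-identifies* $f$ if, for almost all $s$, there are at most $n$ arguments at which $\varphi_{M(f[s])}$ is undefined or different from $f$. When $n=0$ we just say that $M$ *identifies* $f$.

**Definition 2.5** Let $1\le a\le b$ and $S\subseteq REC$. Then $S\in[a,b]BC^n[A]$ if there are $b$ $A$-learners such that each $f\in S$ is $BC^n$-identified by at least $a$ of them. We omit $[a,b]$ when $a=b=1$, omit $n$ when $n=0$, and omit $A$ when $A=\emptyset$.

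Let $\mathrm{team}_A(S)$ be the least $b\ge1$ with $S\in[1,b]BC[A]$, or $\infty$ if there is none.

We will treat the two ways in which a guess can be wrong separately.

**Definition 2.6** Let $h$ be a total function, not necessarily recursive.

i. A program $p$ *contradicts $h$ at $x$* if $\varphi_p(x)\downarrow\ne h(x)$.

ii. $M$ is *safe on $h$* if there are only finitely many $s$ such that $M(h[s])$ contradicts $h$ somewhere.

iii. $M$ is *eventually total on $h$* if $\varphi_{M(h[s])}$ is total for almost all $s$.

Thus $M$ identifies $h$ iff it is both safe and eventually total on $h$.

**Definition 2.7** The *amalgamation* of finitely many programs runs them in parallel on its input and returns the first output that appears (see [CS83]).

We use the following known results.

**Theorem 2.8** ([AB91]) *If $A$ is high then $REC\in BC[A]$.*

**Theorem 2.9** ([SS91, KS96]; see [FGJ+94, Section 4.2]) *If $BC[A]=BC$ then $\mathcal G(A)$.*

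**Fact 2.10** ([FGJ+94, Facts 6.28 and 6.43]) *Let $\tilde f(\langle x,y\rangle)=f(x)$ and $\tilde S=\{\tilde f:f\in S\}$. If $S\in BC[A]$ then $\tilde S\in BC[A]$. If $\tilde S\in[a,b]BC^n[A]$ then $\mathrm{team}_A(S)\le b$.*

## 3 Technical Summary

All teams are finite, and the members of a team use the same oracle. The error bound $n$ is a natural number.

1) How large must a team be?

   For nonempty $S,T\subseteq REC$ and every $A$, we have $\mathrm{team}_A(S\otimes T)=\mathrm{team}_A(S)+\mathrm{team}_A(T)-1$ (Theorem 4.2).

2) When do teams matter?

   a) $REC\in[a,b]BC^n[A]$ iff $REC\in BC[A]$ (Theorem 5.1).

   b) $[a,b]BC[A]\subseteq[a,b]BC[B]$ iff $BC[A]\subseteq BC[B]$ (Theorem 5.3).

   c) If $a>b$, then $[1,a]BC[A]\subseteq[1,b]BC[B]$ iff $[1,c]BC[A]\subseteq BC[B]$ for every $c$ (Theorem 5.5). Hence, relative to any oracle, the $BC$ team hierarchy is either strict at every level or collapses completely.

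3) When are degrees trivial?

   a) $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$ (Theorem 6.1). The new part is that $\mathcal G(A)$ suffices when $n\ge1$.

   b) $PEX[A]=PEX$ iff $A\le_{\rm T}G\oplus K$ for some 2-generic $G$ (Theorem 6.4).

Section 7 compares these results with the conjectures and the table of [FGJ+94].

## 4 How Large Must a Team Be?

### 4.1 The Product

A member of $S\otimes T$ presents a function from $S$ at full speed and a function from $T$ one bit at a time. The bits arrive according to a schedule that is announced in advance. The schedule may stop after finitely many bits, and in that case the bits are arbitrary.

**Definition 4.1** Let $D_e=\{t:W_{e,t}\ne W_{e,t+1}\}$ and $d_e(t)=|\{x\in D_e:x<t\}|$. The sets $D_e$ are uniformly recursive, and $D_e$ is finite iff $e\in FIN$. For $Y\in\{0,1\}^\omega$ and a total function $f$, put
$$Y_e(t)=\begin{cases}Y(d_e(t))&\text{if }t\in D_e;\\0&\text{otherwise,}\end{cases}\qquad\qquad h_{e,f,Y}(t)=\langle e,f(t),Y_e(t)\rangle .$$
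For a total function $g$, let $\hat g=0^{g(0)}10^{g(1)}1\cdots$. For $S,T\subseteq REC$, define
$$S\otimes T=\{h_{e,f,\hat g}: e\in\mathbb N,\ f\in S,\ g\in T\}\ \cup\ \{h_{e,f,Y}: e\in FIN,\ f\in S,\ Y\in\{0,1\}^\omega\}.$$

If $e\in FIN$ then $Y_e$ is almost everywhere 0. Hence $S\otimes T\subseteq REC$. Note also that $h_{e,f,Y}[s]$ can be computed from $e$, $f[s]$ and $Y[s]$.

**Theorem 4.2** *For all nonempty $S,T\subseteq REC$ and every $A$,*
$$\mathrm{team}_A(S\otimes T)=\mathrm{team}_A(S)+\mathrm{team}_A(T)-1,$$
*where the right side is $\infty$ if either team size is.*

The proof is in Section 4.3.

**Note 4.3** The ordinary product does not have this property. Take $U\in[1,2]BC-BC$ (see [Bar74, Smi82]), and list the recursive learners, noneffectively, as $M_0,M_1,\dots$. Let $f_j(0)$ code $j$ together with programs for $f_0,\dots,f_{j-1}$. Let the remaining values of $f_j$ form a member of $U$, chosen so that $M_j$ fails on $f_j$. Such a member exists because $U\notin BC$.

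The set $\{f_j:j\in\mathbb N\}$ needs two machines. But two machines also suffice for all the functions $t\mapsto\langle f_i(t),f_j(t)\rangle$, since only the component with the larger subscript has to be learned.

### 4.2 Two Ways to Combine Learners

The first way is to guess how many members of a team behave well and to amalgamate that many. This device is familiar from [PS88] and from the proof of Theorem 6.19 of [FGJ+94].

**Definition 4.4** Suppose that the $A$-learners $M_1,\dots,M_b$ run side by side, with $M_i$ reading the total function $h_i$. The *score* of $M_i$ at stage $s$ is the number of $m\le s$ such that
$$(\exists x<s)\,[\varphi_{M_i(h_i[m]),s}(x)\downarrow\ne h_i(x)].$$
For $1\le q\le b$, the *$q$ leaders* at stage $s$ are the $q$ learners of lowest score. Ties are broken by subscript.

When all the learners read the same function $h$, let $c(h)$ be the number of them that are safe on $h$. Let $M^{[q]}$ be the $A$-learner that, on $h[s]$, outputs the amalgamation of the current guesses of the $q$ leaders.

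**Lemma 4.5**

i. *If at most $q$ of the learners are safe on their inputs, then at almost all stages every safe learner is among the $q$ leaders.*

ii. *Suppose that some $M_i$ identifies $h$. If $c(h)\le q$ then $M^{[q]}$ is eventually total on $h$. If $c(h)=q$ then $M^{[q]}$ identifies $h$.*

**Proof:** Scores never decrease, and a learner's score is bounded iff the learner is safe on its input. This gives i.

A learner that identifies $h$ is safe on $h$. So if $c(h)\le q$, almost all the amalgamations include a program for $h$, and are therefore total. If $c(h)=q$, then the leaders are eventually exactly the safe learners, so almost no amalgamation contradicts $h$. ∎

The second way combines infinitely many learners. As in the proof of Theorem 5.18 of [FGJ+94], we amalgamate all programs that fit the data, subject to a test. Here the test lets the first learners of the sequence veto the outputs of a program. The larger the program, the more learners have a veto.

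**Lemma 4.6** *Let $L_0,L_1,\dots$ be a uniformly $A$-recursive sequence of learners. There is an $A$-learner $L$ such that the following hold for every $f$ that is identified by at least one $L_u$.*

i. *$L$ is safe on $f$.*

ii. *If every $L_u$ is eventually total on $f$, then $L$ identifies $f$.*

**Proof:** Given $f[s]$, call the pair $(u,k)$ *alive at $s$* if there are no $m,x$ with $k\le m\le s$, $x<s$ and $\varphi_{L_u(f[m]),s}(x)\downarrow\ne f(x)$. A pair that has died stays dead.

The learner $L$ uses its oracle to find the living pairs with $u,k\le s$ and the guesses $L_u(f[s])$ for $u\le s$. It builds this finite information into the following program.

ALGORITHM for $\varphi_{L(f[s])}(x)$

Search for $j\le s$ and $y$ such that

a) $\varphi_j$ extends $f[s]$ and $\varphi_j(x)\downarrow=y$, and

b) $\varphi_{L_u(f[s])}(x)\downarrow=y$ for every pair $(u,k)$ that is alive at $s$ and has $u,k\le j$.

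Output the first $y$ found.

END OF ALGORITHM

i) Fix $u,k$ such that $L_u(f[m])$ computes $f$ for all $m\ge k$. This pair is always alive. Let $j_0=\max\{u,k\}$. Let $s\ge k$ be so large that, for each $j<j_0$, if $\varphi_j$ extends $f[s]$ then $\varphi_j=f$. An output obtained from some $j<j_0$ is correct by a). An output obtained from some $j\ge j_0$ is correct by b).

ii) Fix a program $j$ for $f$. Suppose that $(u,k)$ never dies. Then $L_u$ is safe on $f$. Being eventually total on $f$, it identifies $f$.

Only finitely many pairs have $u,k\le j$. Hence, for all large $s$, each of them is either dead or satisfies $\varphi_{L_u(f[s])}=f$. For such $s\ge j$ and every $x$, the choice of $j$ and $y=f(x)$ satisfies a) and b). So $L$ is eventually total on $f$, and by i it identifies $f$. ∎

### 4.3 Proof of the Direct Sum Theorem

**Lemma 4.7** *If $S\in[1,a]BC[A]$ and $T\in[1,b]BC[A]$, then $S\otimes T\in[1,a+b-1]BC[A]$.*

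**Proof:** Let $M_1,\dots,M_a$ be a team for $S$. By decoding the data and encoding the guesses, we turn a team for $T$ into a team $N_1,\dots,N_b$ for $\{\hat g:g\in T\}$.

Let the input be $h_{e,f,Y}\in S\otimes T$. Its first value reveals $e$. From $Y_e[s]$ one can read off $\sigma=Y[d_e(s)]$. Let $N'_j$, on $Y_e[s]$, output a program for
$$t\mapsto\begin{cases}0&\text{if }t\notin D_e;\\ \sigma(d_e(t))&\text{if }t\in D_e\text{ and }t<s;\\ \varphi_{N_j(\sigma)}(d_e(t))&\text{if }t\in D_e\text{ and }t\ge s.\end{cases}$$
If $D_e$ is finite then every $N_j'$ identifies $Y_e$. If $D_e$ is infinite then $Y=\hat g$ for some $g\in T$, so some $N'_j$ identifies $Y_e$.

Run all $a+b$ learners side by side, the $M_i$ on $f$ and the $N'_j$ on $Y_e$. Each group contains a learner that identifies its input. So the total number of safe learners lies between $2$ and $a+b$.

For each $q$ in this range, define a learner $P_q$ as follows. It finds the $q$ leaders among all $a+b$ learners. It amalgamates the guesses of the leaders in the first group into a program $p$, and those of the leaders in the second group into a program $p'$. It outputs a program for $t\mapsto\langle e,\varphi_p(t),\varphi_{p'}(t)\rangle$.

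If $q$ is the number of safe learners, then by Lemma 4.5.i the leaders are eventually exactly the safe learners. Then $p$ eventually computes $f$, and $p'$ eventually computes $Y_e$. So one of the $a+b-1$ learners $P_q$ identifies $h_{e,f,Y}$. ∎

For the converse we count the safe members of a team on inputs whose schedule is finite. If this count can be made large for every $f\in S$, then $S$ has a small team. If it stays small for some $f$, then it also stays small on some infinite schedule, because a non-high oracle cannot tell the two kinds of schedule apart. This gives a small team for $T$. The use of index sets to exploit non-highness goes back to Jockusch [Joc72].

**Lemma 4.8** *Suppose that $A$ is not high, that $S,T$ are nonempty, and that $S\otimes T\in[1,b]BC[A]$. Then there is an $r$ with $1\le r\le b$ such that*
$$\mathrm{team}_A(S)\le b-r+1\qquad\text{and}\qquad \mathrm{team}_A(T)\le r.$$

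**Proof:** Let $M_1,\dots,M_b$ be a team for $S\otimes T$, and let $c(h)$ and $M^{[q]}$ be as in Definition 4.4. For $f\in S$, put
$$q(f)=\max\{c(h_{e,f,Y}): e\in FIN,\ Y\in\{0,1\}^\omega\}.$$
All the functions $h_{e,f,Y}$ in this formula belong to $S\otimes T$, so $1\le q(f)\le b$. Let $r$ be the least value of $q(f)$ on $S$, and fix $f_0\in S$ with $q(f_0)=r$.

**Claim 1** *For each $q$ with $r\le q\le b$, the set $S_q=\{f\in S:q(f)=q\}$ is in $BC[A]$.*

For $e\in\mathbb N$ and $\sigma\in\{0,1\}^*$, define a learner $L_{e,\sigma}$ on input $f[s]$ as follows.

- If $d_e(s)>|\sigma|$, output a program for the zero function.
- Otherwise compute $p=M^{[q]}(h_{e,f,\sigma0^\omega}[s])$, and output a program for the second component of $\varphi_p$.

These learners are uniformly $A$-recursive. Let $f\in S_q$.

Every $L_{e,\sigma}$ is eventually total on $f$. This is clear if $D_e$ has more than $|\sigma|$ elements. Otherwise $e\in FIN$. Then $h=h_{e,f,\sigma0^\omega}$ is identified by some $M_i$ and has $c(h)\le q$, so Lemma 4.5.ii applies.

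Some $L_{e,\sigma}$ identifies $f$. To see this, choose $e\in FIN$ and $Y$ with $c(h_{e,f,Y})=q$, and let $\sigma$ be the prefix of $Y$ of length $|D_e|$. Then $h_{e,f,\sigma0^\omega}=h_{e,f,Y}$, and $M^{[q]}$ identifies this function by Lemma 4.5.ii.

Lemma 4.6 now gives a single $A$-learner for $S_q$. This proves the claim.

Since $S=S_r\cup\dots\cup S_b$, we obtain $\mathrm{team}_A(S)\le b-r+1$.

**Claim 2** *There is an $e\notin FIN$ such that $c(h_{e,f_0,Y})\le r$ for all $Y\in\{0,1\}^\omega$.*

Let $E=\{e:(\forall Y)[c(h_{e,f_0,Y})\le r]\}$. By the choice of $f_0$, we have $FIN\subseteq E$.

For a binary string $\sigma$, let $R(e,k,\sigma)$ say that on input $h_{e,f_0,\sigma0^\omega}$ at least $b-r$ of the learners have score at least $k$ at stage $|\sigma|$. This relation is $A$-recursive, since $f_0$ is recursive. It is preserved when $\sigma$ is extended.

Now $c(h_{e,f_0,Y})\le r$ iff at least $b-r$ scores are unbounded. Since there are only finitely many learners, this holds iff $(\forall k)(\exists s)\,R(e,k,Y[s])$. By König's Lemma,
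$$e\in E\iff(\forall k)(\exists s)(\forall\sigma\in\{0,1\}^s)\,R(e,k,\sigma).$$
So $E$ is $\Pi_2$ relative to $A$.

If $E=FIN$, then $FIN$ is both $\Sigma_2$ and $\Pi_2$ relative to $A$. Then $\emptyset''\equiv_{\rm T}FIN\le_{\rm T}A'$, contrary to the hypothesis. This proves the claim.

Fix $e$ as in Claim 2. For $g\in T$, the function $h=h_{e,f_0,\hat g}$ is identified by some $M_i$ and has $1\le c(h)\le r$. By Lemma 4.5.ii, one of $M^{[1]},\dots,M^{[r]}$ identifies it.

From $g[s]$ we can compute $\hat g[s]$, and hence $h[s]$. Since $D_e$ is infinite and recursive, a program for $h$ can be effectively converted into a program for $g$. Neither conversion depends on $g$. Applying them to $M^{[1]},\dots,M^{[r]}$ gives $\mathrm{team}_A(T)\le r$. ∎

**Proof:** (of Theorem 4.2.) If $A$ is high, both sides equal 1 by Theorem 2.8. Otherwise Lemma 4.7 gives $\le$ and Lemma 4.8 gives $\ge$. ∎

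**Corollary 4.9** *For nonempty $S\subseteq REC$, put $S^{(1)}=S$ and $S^{(k+1)}=S\otimes S^{(k)}$. For all $k\ge1$ and all $A$,*
$$\mathrm{team}_A(S^{(k)})=1+k\,(\mathrm{team}_A(S)-1).$$
*In particular, $S\in BC[A]$ iff $S^{(k)}\in BC[A]$ iff $S^{(k)}\in[1,k]BC[A]$.*

## 5 When Do Teams Matter?

### 5.1 Omniscience

**Theorem 5.1** *For all $a,b,n,A$: $REC\in[a,b]BC^n[A]$ iff $REC\in BC[A]$.*

**Proof:** The direction from right to left is trivial. Suppose that $REC\in[a,b]BC^n[A]$. Since $\widetilde{REC}\subseteq REC$, Fact 2.10 shows that $t=\mathrm{team}_A(REC)$ is finite. Since $REC\otimes REC\subseteq REC$, Theorem 4.2 gives $2t-1\le t$. Hence $t=1$. ∎

**Note 5.2** The last two conjectures of [FGJ+94] state that an $m$-r.e. oracle is omniscient for $BC$, or for $[a,b]BC$, iff it is high. The first follows from results proved since then, and the second then follows from Theorem 5.1. We record the argument.

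Let the $A$-learner $M$ identify all of $REC$. Let $C_k$ consist of those $Y\in\{0,1\}^\omega$ that are contradicted by no guess $M(Y[s])$ with $s\ge k$. These classes are uniformly $\Pi^0_1$ in $A$, and they cover the recursive sets. They are also nowhere dense. Indeed, given $\sigma$, choose $s\ge\max\{k,|\sigma|\}$ at which the guess of $M$ on $\sigma0^\omega$ is correct. Then no extension of $(\sigma0^\omega)[s]\,1$ is in $C_k$.

Rupprecht showed that an oracle admitting such a cover computes a function that agrees with each recursive function only finitely often ([Rup10]; see [BBNN14, Theorem 4.2]). Such an oracle is high or computes a diagonally nonrecursive function [KMS11, Theorem 5.1]. An $m$-r.e. set that computes a diagonally nonrecursive function computes $K$ [JLSS89]. So an omniscient $m$-r.e. oracle is high. The converse is Theorem 2.8.

### 5.2 Arbitrary Pairs of Oracles

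**Theorem 5.3** *For all $a,b,n,A,B$, the following are equivalent.*

i. $BC[A]\subseteq BC[B]$.

ii. $[a,b]BC[A]\subseteq[a,b]BC[B]$.

iii. $BC[A]\subseteq[a,b]BC^n[B]$.

*In particular, the $[a,b]BC$-degrees are the $BC$-degrees, with the same ordering.*

**Proof:** For i $\Rightarrow$ ii, replace each member of a team by a $B$-learner that identifies every function that the member identifies. The implication ii $\Rightarrow$ iii is trivial.

Assume iii, and let $S\in BC[A]$ be nonempty. By Corollary 4.9, $U=S^{(b)}$ is in $BC[A]$. Hence $\tilde U\in BC[A]\subseteq[a,b]BC^n[B]$. By Fact 2.10, $U\in[1,b]BC[B]$. By Corollary 4.9 for the oracle $B$, we get $S\in BC[B]$. ∎

Next we ask when a change of oracle can make up for a smaller team.

**Lemma 5.4** *If $[1,2]BC[A]\subseteq BC[B]$, then $[1,c]BC[A]\subseteq BC[B]$ for all $c$.*

**Proof:** Write $ef$ for the function with values $e,f(0),f(1),\dots$. Let $S\in BC[A]$. The set
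$$\{ef:e\in\mathbb N,\ f\in S\}\cup\{ef: f\in REC,\ \varphi_e=f\}$$
is in $[1,2]BC[A]$. So some $B$-learner $N$ identifies all its members.

Let $L_e(f[s])$ be a program for $x\mapsto\varphi_{N((ef)[s+1])}(x+1)$. Each recursive function is identified by some $L_e$, and each member of $S$ is identified by every $L_e$. By Lemma 4.6, there is a $B$-learner that identifies every member of $S$ and is safe on all of $REC$.

A set in $[1,c]BC[A]$ is a union of $c$ sets in $BC[A]$. Take such a $B$-learner for each of them, and amalgamate their guesses. The result is safe and eventually total on every member of the union. ∎

**Theorem 5.5** *Let $a,b\ge1$, and let $A,B$ be any oracles.*

i. *If $a\le b$, then $[1,a]BC[A]\subseteq[1,b]BC[B]$ iff $BC[A]\subseteq BC[B]$.*

ii. *If $a>b$, then $[1,a]BC[A]\subseteq[1,b]BC[B]$ iff $[1,c]BC[A]\subseteq BC[B]$ for all $c$.*

**Proof:** Part i follows from Theorem 5.3. In part ii, only the forward direction needs proof.

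Let $S\in[1,2]BC[A]$ be nonempty. By Corollary 4.9, $\mathrm{team}_A(S^{(b)})\le b+1\le a$. Hence $S^{(b)}\in[1,b]BC[B]$, and the same corollary gives $S\in BC[B]$. Now apply Lemma 5.4. ∎

Taking $A=B$ gives the following.

**Corollary 5.6** *For every $A$, either $[1,b]BC[A]\subsetneq[1,b+1]BC[A]$ for all $b$, or $[1,b]BC[A]=BC[A]$ for all $b$.*

## 6 When Are Degrees Trivial?

### 6.1 $BC^n$ – Allowing Errors

**Theorem 6.1** *For all $a,b,n,A$: $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$.*

For $n=0$, a generic oracle is removed in [FGJ+94, Lemma 4.20] by amalgamating the guesses made along all extensions of a finite part of the oracle. For $n\ge1$, the errors of these guesses accumulate.

We avoid this as follows. Once the data are patched in, the errors a program has made on the data cost nothing. In exchange, we allow the program to disagree that many times with our own earlier outputs and still be consulted. Sorting guesses by their number of convergent errors is an idea from Daley's work on teams [Dal83].

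**Lemma 6.2** *If $G\le_{\rm T}K$ is 1-generic, then $BC^n[G]=BC^n$.*

**Proof:** Let $M^{()}$ be an oracle machine such that $M^G$ is a learner. Let $G_0,G_1,\dots$ be a recursive approximation to $G$. For a binary string $\tau$, a computation of $M^\tau$ diverges if it makes a query outside the domain of $\tau$.

For the input function $f$ and a binary string $\rho$, put
$$P(\rho)=\{M^\tau(f[m]):\ \tau\succeq\rho,\ m\ge|\rho|,\ M^\tau(f[m])\downarrow\}.$$
If $\rho\preceq\rho'$ then $P(\rho')\subseteq P(\rho)$. Let $P_s(\rho)$ be the part of $P(\rho)$ that is obtained with $|\tau|\le s$, $m\le s$ and at most $s$ steps.

Let $w(p)\le\infty$ be the number of arguments at which $p$ contradicts $f$. Let $w_s(p)$ be the number of $x<s$ with $\varphi_{p,s}(x)\downarrow\ne f(x)$.

Call $p$ *admitted at stage $s$* if $w_s(p)\le n$ and, for some $\ell\le s$, the program $p$ belongs to $P_s(G_s[\ell])$ and maximizes $w_s$ on that set. The finite set of admitted programs can be computed from $f[s]$ without an oracle.

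On input $f[s]$, our learner outputs the following program.

ALGORITHM for $g(x)$

1) If $x<s$, output $f(x)$.

2) Otherwise, first compute $g(s),\dots,g(x-1)$.

3) Search for an admitted $p$ such that $\varphi_p(x)\downarrow$, and $\varphi_p(y)\downarrow=g(y)$ for all but at most $w_s(p)$ of the numbers $y$ with $s\le y<x$. Output $\varphi_p(x)$ for the first $p$ found.

END OF ALGORITHM

Suppose that $f$ is recursive and that $M^G$ $BC^n$-identifies $f$. Put
$$c=\limsup_m w(M^G(f[m])).$$
Then $c\le n$.

**Claim 1** *There is an $\ell_0$ such that $w(p)\le c$ for all $p\in P(G[\ell_0])$.*

Choose $m_0$ such that $w(M^G(f[m]))\le c$ for all $m\ge m_0$. Since $f$ is recursive, the set
$$\{\tau:(\exists m\ge m_0)[M^\tau(f[m])\downarrow\text{ and }w(M^\tau(f[m]))>c]\}$$
is r.e. It contains no prefix of $G$. By genericity, there is an $\ell_0\ge m_0$ such that it contains no extension of $G[\ell_0]$.

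**Claim 2** *For almost all $s$, if $p$ is admitted at stage $s$ and contradicts $f$ at some $x\ge s$, then $w(p)\le c$.*

We may assume that $G_s[\ell_0]=G[\ell_0]$. Programs admitted through some $\ell\ge\ell_0$ are then covered by Claim 1.

Consider one of the finitely many $\ell<\ell_0$, and let $d$ be the supremum of $w$ on $P(G[\ell])$. If $d>n$, then for large $s$ the maximum of $w_s$ on $P_s(G[\ell])$ exceeds $n$, so nothing is admitted through $\ell$. If $d\le n$, then for large $s$ this maximum equals $d$. A program admitted through $\ell$ then has $w_s(p)=d\ge w(p)$, so it does not contradict $f$ at any $x\ge s$.

**Claim 3** *There is a $p_0$ such that, for almost all $s$, the program $p_0$ is admitted at stage $s$, $w_s(p_0)=c$, and $\varphi_{p_0}(x)=f(x)$ for all $x\ge s$.*

Choose $m\ge\ell_0$ such that $p_0=M^G(f[m])$ has $w(p_0)=c$ and computes $f$ at all but finitely many arguments. For large $s$ we have $p_0\in P_s(G_s[\ell_0])$ and $w_s(p_0)=c$. By Claim 1, this value of $w_s$ is maximal on that set.

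Now let $s$ be large enough for Claims 2 and 3. We show by induction on $x\ge s$ that $g$ is defined on $[s,x)$ and makes at most $c$ errors there. This is vacuous for $x=s$. Assume it for $x$.

The program $p_0$ is correct on $[s,x]$, so it disagrees with $g$ at no more than $c=w_s(p_0)$ points of $[s,x)$. Hence the search in step 3 succeeds, say with the program $p$.

If $g(x)=f(x)$, the induction continues. Otherwise $p$ contradicts $f$ at $x$, so $w(p)\le c$ by Claim 2. Every error of $g$ in $[s,x]$ is then of one of two kinds.

- It is one of the exceptions allowed in step 3. There are at most $w_s(p)$ of these.
- It is a point $\ge s$ at which $p$ contradicts $f$. There are at most $w(p)-w_s(p)$ of these.

So $g$ makes at most $w(p)\le c$ errors in $[s,x]$.

Thus almost all our guesses are total and differ from $f$ at no more than $n$ arguments. ∎

**Proof:** (of Theorem 6.1.) Suppose that $\mathcal G(A)$ holds. If $A$ is recursive there is nothing to prove. Otherwise, apply Lemma 6.2 to each member of a team.

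Conversely, suppose that $[a,b]BC^n[A]=[a,b]BC^n$. Then $BC[A]\subseteq[a,b]BC^n$. By Theorem 5.3, $BC[A]=BC$. By Theorem 2.9, $\mathcal G(A)$ holds. ∎

### 6.2 $PEX$ – Total Guesses

A $PEX[A]$-learner outputs only total programs, on every input, and must converge to a single correct program. We need only the following description.

**Fact 6.3** ([FGJ+94, Lemma 6.39]) *$S\in PEX[A]$ iff $S\subseteq\{\varphi_e:e\in E\}$ for some $A$-r.e. set $E\subseteq TOT$.*

It was known that $A$ is $PEX$-trivial if $A\le_{\rm T}K$, and also if $A$ has hyperimmune-free degree [FGJ+94, Theorem 6.40]. The exact condition is as follows.

**Theorem 6.4** *For every $A$, the following are equivalent.*

i. $PEX[A]=PEX$.

ii. *Every $A$-r.e. subset of $TOT$ is contained in a $\Sigma_2$ subset of $TOT$.*

iii. *There is a 2-generic set $G$ with $A\le_{\rm T}G\oplus K$.*

The next lemma is essentially one direction of Chong and Downey's description of the sets recursive in a 1-generic set [CD89, CD90], relativized to $K$. We prove the form that we need.

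**Lemma 6.5** *Suppose that every $\Sigma_2$ set of binary strings that contains no prefix of $A$ is disjoint from some $\Sigma_2$ set that contains all prefixes of $A$. Then $A\le_{\rm T}G\oplus K$ for some 2-generic $G$.*

**Proof:** Let $V_0,V_1,\dots$ be a uniformly $K$-r.e. list of the $\Sigma_2$ sets of binary strings. Let $V_{i,t}$ be the part of $V_i$ enumerated by stage $t$.

A *state* is a pair $(\sigma,\alpha)$ with $\sigma\in\{0,1\}^*$ and $\alpha\in(\mathbb N\cup\{\#\})^*$, such that $\sigma\in V_v$ for every number $v$ that occurs in $\alpha$. We call $\sigma$ the *output* of the state.

We assign a state to every binary string. The empty string gets the pair of empty strings. If $\rho$ has state $(\sigma,\alpha)$, the following *moves* are available at $\rho$.

- An *extension* leads to any state $(\sigma',\alpha\beta)$ with $\sigma'\succeq\sigma$ and $\beta\in\mathbb N^*$.
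- An *$i$-reset* leads to $(\sigma,\alpha[i]\#)$. It is available if $i\le|\alpha|$, the entry $\alpha(i)$ is a number or is undefined, and some prefix of $\rho$ is in $V_i$.

Code the moves by numbers. The string $\rho0$ gets the state of $\rho$. Let $|\rho|=\langle m,t\rangle$. If the sets $V_{j,t}$ already show that move $m$ is available at $\rho$, then $\rho1$ gets the resulting state. Otherwise $\rho1$ also gets the state of $\rho$.

This assignment is $K$-recursive, and outputs only grow along a path. Any move available at $\rho$ can be carried out by passing to a suitable string $\rho0^k1$.

We build $\rho_0\prec\rho_1\prec\cdots$. The state $(\sigma_i,\alpha_i)$ of $\rho_i$ will satisfy $\sigma_i\preceq A$ and $|\sigma_i|\ge i=|\alpha_i|$. Moreover, for each $j<i$, one of the following will hold.

a) $\alpha_i(j)=\#$, and $\rho_i$ has a prefix in $V_j$.

b) $\alpha_i(j)$ is a number $v$ such that $V_v$ contains all prefixes of $A$, and no extension of $\rho_i$ has a prefix in $V_j$.

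By induction on length, these conditions imply that no $j$-reset with $j<i$ is available at any $\rho\succeq\rho_i$, and that the second component of the state of $\rho$ extends $\alpha_i$.

CONSTRUCTION

*Stage 0:* Let $\rho_0$ be empty.

*Stage $i+1$:* Let $U$ be the set of outputs of those $\rho\succeq\rho_i$ that have a prefix in $V_i$. This set is $\Sigma_2$.

*Case 1:* The output of some such $\rho$ is a prefix of $A$. If an $i$-reset was carried out between $\rho_i$ and $\rho$, let $\pi\preceq\rho$ be the string reached by that reset. If not, an $i$-reset is available at $\rho$, because no other move puts $\#$ in position $i$. In that case, carry it out to reach $\pi$.

Either way, $\pi$ has a prefix in $V_i$ and has a state $(\sigma,\alpha_i\#)$ with $\sigma\preceq A$. Obtain $\rho_{i+1}$ from $\pi$ by an extension to $(A[k],\alpha_i\#)$, where $k>\max\{i,|\sigma|\}$. This pair is a state by b). Condition a) now holds for $j=i$.

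*Case 2:* $U$ contains no prefix of $A$. By hypothesis, some $V_v$ contains all prefixes of $A$ and is disjoint from $U$. Obtain $\rho_{i+1}$ from $\rho_i$ by an extension to $(A[k],\alpha_iv)$, where $k>|\sigma_i|$.

To check b) for $j=i$, suppose that some $\rho\succeq\rho_{i+1}$ has a prefix in $V_i$, and take a shortest such $\rho$. No $j$-reset with $j\le i$ occurs between $\rho_{i+1}$ and $\rho$. So $v$ still occurs in the state of $\rho$. The output of $\rho$ then lies in $V_v\cap U$, a contradiction.

END OF CONSTRUCTION

Let $G=\bigcup_i\rho_i$. By a) and b), $G$ is 2-generic. The outputs along $G$ have union $A$, so $A\le_{\rm T}G\oplus K$. ∎

**Proof:** (of Theorem 6.4.)

i $\Rightarrow$ ii: Let $E\subseteq TOT$ be $A$-r.e. By Fact 6.3, $\{\Phi_e:e\in E\}\in PEX[A]=PEX$. So these functions lie in a uniformly recursive family of total functions, and one recursive function $t$ dominates them all. The set
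$$\{e:(\exists c)(\forall x)[\Phi_e(x)\le t(x)+c]\}$$
is a $\Sigma_2$ subset of $TOT$ that contains $E$.

ii $\Rightarrow$ i: By Fact 6.3, it suffices to show that $\{\varphi_e:e\in V\}\in PEX$ for every $\Sigma_2$ set $V\subseteq TOT$. Choose a recursive $R$ such that $e\in V$ iff $(\exists c)(\forall y)R(e,c,y)$.

To compute $\psi_{e,c}(x)$, run $\varphi_e(x)$ while searching for a $y$ with $\neg R(e,c,y)$. Output $\varphi_e(x)$ if it converges first, and output 0 otherwise. If no such $y$ exists then $e\in TOT$, so every $\psi_{e,c}$ is total. This uniformly recursive family contains $\varphi_e$ for each $e\in V$.

ii $\Rightarrow$ iii: We verify the hypothesis of Lemma 6.5. Let $U$ be a $\Sigma_2$ set of strings that contains no prefix of $A$. Choose a recursive $r$ such that $\sigma\notin U$ iff $r(\sigma)\in TOT$. The set $\{r(A[k]):k\in\mathbb N\}$ is an $A$-r.e. subset of $TOT$, so it lies in a $\Sigma_2$ set $V\subseteq TOT$. Then $r^{-1}(V)$ is $\Sigma_2$, contains all prefixes of $A$, and is disjoint from $U$.

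iii $\Rightarrow$ ii: Let $E\subseteq TOT$ be $A$-r.e., and fix a procedure that enumerates $E$ from $G\oplus K$. Let $E_\rho$ be the set that it enumerates when the finite string $\rho$ replaces $G$. The set $\{\rho:E_\rho\not\subseteq TOT\}$ is $\Sigma_2$ and contains no prefix of $G$. By genericity, it contains no extension of some $\rho_0\preceq G$. Then $\bigcup_{\rho\succeq\rho_0}E_\rho$ is a $\Sigma_2$ subset of $TOT$ that contains $E$. ∎

## 7 Conclusions and Open Problems

Section 7 of [FGJ+94] lists five conjectures. The first is Theorem 5.1. The second and third follow from Theorem 6.1, where we read the final $BC$ in the third as $BC^n$. The last two are covered by Note 5.2.

The table of [FGJ+94] has five unknown conditions $U_1,\dots,U_5$. They now stand as follows.

| Entry | Meaning | Answer |
|---|---|---|
| $U_1$ | $PEX[A]=PEX$ | $A\le_{\rm T}G\oplus K$ for some 2-generic $G$ |
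| $U_3$ | $BC^n[A]=BC^n$ | $\mathcal G(A)$ |
| $U_4$ | $[a,b]BC^n[A]=[a,b]BC^n$ | $\mathcal G(A)$ |
| $U_5$ | $REC\in[a,b]BC^n[A]$ | equivalent to $U_2$, for all $a,b,n$ |
| $U_2$ | $REC\in BC[A]$ | not characterized here |

Our results raise three further questions.

i. Can the collapse in Corollary 5.6 occur for an oracle that is not omniscient? If not, then $A$ is omniscient iff $BC[A]$ is closed under finite unions.

ii. By Theorem 5.3, $BC^n[A]\subseteq BC^n[B]$ implies $BC[A]\subseteq BC[B]$. Does the converse hold for $n\ge1$? It does when $B$ is trivial or omniscient.

iii. Is there a direct sum theorem for $EX$-teams? The learners in Lemma 4.7 keep patching their guesses, so that proof does not carry over.
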